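# A Short Proof of the Double Smoothing Bandwidth Expansion, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heiler and Feng (1997) state an expansion for the relative error of a double smoothing bandwidth selector for local polynomial fitting. Under their assumptions alone it is false: it can fail because of the endpoints, and also because of a corner in the design density. We give a short proof under three further assumptions. The derivative of the kernel has bounded variation, the design density is smooth, and certain derivatives of the regression function vanish at the endpoints. Remainders are understood in probability. The pilot bandwidth may be any consistent estimate of its optimal value, such as the minimizer of Rice's criterion without truncation. The proof uses two moments of the errors and needs no limit law for quadratic forms, because the normal term of the expansion is smaller than its remainders.

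*Key Words:* Local polynomial fitting, Bandwidth selection, Double smoothing, Boundary effects, Peano kernel.

## 1 Introduction and motivation

The accuracy of a local polynomial estimate depends mainly on its bandwidth. For the theory of these estimates see Ruppert and Wand (1994) and Fan and Gijbels (1996). This paper is concerned with how closely one data-driven bandwidth approaches the optimal one.

Classical selectors, such as that of Rice (1984), converge slowly (Härdle et al. 1988). The double smoothing (DS) rule of Müller (1985) and Härdle et al. (1992) estimates the bias by smoothing a pilot estimate a second time. Heiler and Feng (1998) extended its asymptotic theory using an idea of Jones et al. (1991). Related work includes Neumann (1995), Beran et al. (2009) and Feng and Heiler (2009).

Heiler and Feng (1997), cited as HF below, consider a regular fixed design and a data-driven pilot bandwidth. Their theorem 1 expands the relative error of the DS bandwidth. For the proof they refer to their 1998 paper, which treats an equidistant design.

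Our aim is a simple, self-contained proof of that theorem. **It cannot be proved exactly as printed, because in that form it is false** (theorem 2). We obtain the expansion, with HF's constants, after adding conditions B1–B3 of section 3. Neither B2 nor B3 can simply be dropped. B1 is a mild condition on the kernel whose necessity we do not settle. We also use Rice's criterion without HF's truncation, which can make the pilot bandwidth inconsistent.

Two observations keep the proof short. First, the asymptotically normal term is of smaller order than the remainders that accompany it. Neither its variance nor a central limit theorem for quadratic forms is therefore needed. Second, Taylor's formula with integral remainder writes the derivative of the estimated squared bias as a bounded quadratic form in one derivative of the pilot estimate. Two laws of large numbers and an integration by parts then give the result. The random criterion is differentiated only once.

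The tools are not new. Linearizing the first order condition goes back to Rice (1984) and Härdle et al. (1988, 1992). Integration by parts under boundary conditions is standard for quadratic functionals; see Huang and Fan (1999) for the local polynomial case. Cheng (1997) discusses the harm done by endpoints to such functionals in density estimation. Our counterexamples concern the statement in HF only, and we have not compared our argument line by line with the proofs in the other papers.

Section 2 fixes the notation. Section 3 describes the selector and states the expansion, and section 4 shows where it breaks down. Conclusions follow in section 5, and the proofs are in the appendix.

## 2 Local polynomial fitting

Let
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=F^{-1}\{(i-0.5)/n\},\qquad i=1,\dots,n,$$
where $F$ has density $f$ on $[0,1]$ and the errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$.

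The main fit has odd degree $r-1$, bandwidth $h$ and weight function $K$, a symmetric density supported in $[-1,1]$. Put $u_j=(x_j-x)/h$ and $z(u)=(1,u,\dots,u^{r-1})^\top$. The estimate is $\sum_jw_j(x)Y_j$, where
$$w_j(x)=\frac1{nh}\mathbf e_1^\top N^{-1}(zK)(u_j),\qquad N=\frac1{nh}\sum_j(zz^\top K)(u_j).\tag{1}$$
It reproduces polynomials of degree less than $r$. Its equivalent kernel $K_*=\mathbf e_1^\top(\int zz^\top K)^{-1}zK$ has order $r$.

The pilot fit $\hat m_g$ is defined in the same way, with odd degree $s-1>r-1$, bandwidth $g$ and weight function $L$. Its weights are $\ell_j(x)$ and its equivalent kernel is $L_*$. We write
$$\mu_k(\chi)=\int u^k\chi,\quad R(\chi)=\int\chi^2,\quad \kappa=\frac{\mu_r(K_*)}{r!},\quad\lambda=\frac{\mu_s(L_*)}{s!},\quad\theta_{j,k}=\int_0^1m^{(j)}m^{(k)}f .$$
As in HF, the asymptotically optimal bandwidths are taken to exist, that is, $\kappa^2\theta_{r,r}>0$ and $\lambda^2\theta_{s,s}>0$.

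The mean averaged squared error (MASE) is $M=V+B$, with
$$V(h)=\frac{\sigma^2}n\sum_{i,j}w_j(x_i)^2,\qquad B(h)=\frac1n\sum_i\Big\{\sum_jw_j(x_i)m(x_j)-m(x_i)\Big\}^2.$$
Let $h_0$ be a minimizer of $M$. The usual approximation
$$M_A(h)=\sigma^2R(K_*)(nh)^{-1}+\kappa^2\theta_{r,r}h^{2r}$$
is minimized at some $h_n\asymp n^{-1/(2r+1)}$, and
$$M_A''(h_n)=c_2h_n^{2r-2},\qquad c_2=2r(2r+1)\kappa^2\theta_{r,r}.$$
The corresponding functions for the pilot are $M^L$ and $M_A^L$. The latter is minimized at $g_n=c_{0,s}n^{-1/(2s+1)}$.

HF leave the search range open. We minimize over any interval $H_n=[h_-,h_+]$ that contains $[h_n/3,3g_n]$ and satisfies $nh_-\to\infty$ and $h_+\to0$. An example is $[n^{-1}\log n,\,1/\log n]$.

## 3 Asymptotic properties of the DS selector

The selector is computed in three steps.

1. Take any estimator with $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$.
2. Choose a pilot bandwidth $\hat g$ such that
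$$\hat g/g_n\to1\quad\text{in probability}.\tag{2}$$
By lemma 3 below, one may take a minimizer of Rice's criterion
$$\tilde R(g)=\frac1n\sum_i\{Y_i-\hat m_g(x_i)\}^2-\hat\sigma^2+\frac{2\hat\sigma^2}n\sum_i\ell_i(x_i).$$
3. Let $\hat h$ minimize $\hat M=\hat V+\hat B$, which is $M$ with $\hat\sigma^2$ in place of $\sigma^2$ and $\hat m_{\hat g}$ in place of $m$.

HF's assumptions, with the first imposed on the weight functions, are:

- **A1.** $K$ and $L^{(r)}$ are Lipschitz on $\mathbb R$, so that $K'$ and $L^{(r+1)}$ are bounded.
- **A2.** $f$ is continuous and positive on $[0,1]$.
- **A3.** $m\in C^{r+s}[0,1]$.

We add:

- **B1.** $K'$ has bounded variation.
- **B2.** $f\in C^r[0,1]$.
- **B3.** $m^{(k)}(0)=m^{(k)}(1)=0$ for $r\le k<2r$.

B1 takes the place of the second derivative of the MASE, which HF use to define their constants. Every piecewise polynomial kernel allowed by A1 satisfies it. Put
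$$a_n=n^{-s/(2s+1)},\qquad b_n=n^{-2(s-r)/(2s+1)}.$$

**Theorem 1.** *Under A1–A3, B1–B3 and (2),*
$$\frac{\hat h-h_0}{h_0}=\gamma_4a_n+\gamma_5b_n+o_p(a_n+b_n),\tag{3}$$
*where*
$$\gamma_4=-4c_2^{-1}c_{0,s}^s\,r\kappa^2\lambda\,\theta_{r,r+s},\qquad\gamma_5=-2c_2^{-1}c_{0,s}^{-(2r+1)}\,r\sigma^2\kappa^2R(L_*^{(r)}).$$
*Equivalently, for any constants $\gamma_1$ and $\gamma_2,\gamma_3\ge0$, in particular those of HF,*
$$\begin{aligned}\frac{\hat h-h_0}{h_0}={}&\gamma_1(\hat\sigma^2-\sigma^2)+\big(\gamma_2n^{-(4s-4r+1)/(2s+1)}+\gamma_3n^{-1}\big)^{1/2}Z_n\\&+\{\gamma_4+o_p(1)\}a_n+\{\gamma_5+o_p(1)\}b_n,\end{aligned}\tag{4}$$
*with $Z_n$ asymptotically $N(0,1)$.*

Formula (4) is HF's expansion (8). Since the pilot bandwidth is random, we read their $o(1)$ in probability. We also read their $\gamma_4\{1+o(1)\}$ as $\gamma_4+o_p(1)$, which makes a difference only if $\gamma_4=0$ and $s>2r$.

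The equivalence of (3) and (4) follows from
$$n^{-1/2}=a_nn^{-1/(4s+2)},\qquad n^{-(4s-4r+1)/(4s+2)}=b_nn^{-1/(4s+2)}.$$
The first two terms of (4) are thus $o_p(a_n+b_n)$ for every tight sequence $Z_n$, and one may take $Z_n=\sum_i\epsilon_i/(\sigma\sqrt n)$. In particular, (4) does not express a central limit theorem for $\hat h$, and none is claimed here.

## 4 Limits of the expansion

Let $d=\hat m_{g_n}-m$ be the error of the pilot fit at its optimal bandwidth, and put $\varphi=fm^{(r)}$.

**Theorem 2.** *Assume A1–A3, B1 and (2), and let $f$ be Lipschitz on $[0,1]$.*

*(i) We have*
$$\frac{\hat h-h_0}{h_0}=-\frac{2}{(2r+1)\theta_{r,r}}\Big[\varphi\,d^{(r-1)}\Big]_0^1+o_p(g_n^{s-r+1}).$$
*If $m^{(r)}(0)\ne0$ or $m^{(r)}(1)\neq0$, then $P\{|\hat h-h_0|/h_0\le C(a_n+b_n)\}\to0$ for every $C$. Hence (4) fails, whatever its constants.*

*(ii) Let $r=2$, $s=6$, $f(x)=\frac34+|x-\frac12|$ and $m''(x)=x^3(1-x)^3$. Then B3 holds, but $(\hat h-h_0)/(h_0a_n)$ does not converge in probability to a constant. Hence (4) fails.*

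Part (i) applies, for example, to $m(x)=e^x$ on an equidistant design. For the four cases listed by HF the rates are as follows.

| Main and pilot degree | 1, 3 | 1, 5 | 3, 5 | 3, 7 |
|---|---|---|---|---|
| Under theorem 1 | $n^{-4/9}$ | $n^{-6/13}$ | $n^{-4/13}$ | $n^{-8/17}$ |
| With $m^{(r)}\neq0$ at an endpoint | $n^{-1/3}$ | $n^{-5/13}$ | $n^{-3/13}$ | $n^{-5/17}$ |

It remains to discuss the truncation. HF choose the pilot bandwidth by minimizing $\max(\tilde R,\tilde V)$, where $\tilde V$ is the estimated variance part of $M^L$. Take $f\equiv1$, normal errors and the estimator of Gasser et al. (1986),
$$\hat\sigma^2=\frac{2}{3(n-2)}\sum_{i=2}^{n-1}\{Y_i-(Y_{i-1}+Y_{i+1})/2\}^2 .$$
By lemma 3, $\tilde R=\Omega_n+M_A^L\{1+o_p(1)\}$ with $\Omega_n=n^{-1}\sum\epsilon_i^2-\hat\sigma^2$. Expanding the square gives
$$\Omega_n=\frac1{3n}\sum_{i=1}^{n-2}\epsilon_i(4\epsilon_{i+1}-\epsilon_{i+2})+O_p(n^{-1}).$$
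The summands are 2-dependent, so $\sqrt n\,\Omega_n$ has a centred, nondegenerate normal limit. Hence $|\Omega_n|$ dominates $M_A^L(g_n)\asymp g_n^{2s}$, and each sign has limiting probability $1/2$. Outside an event of vanishing probability there are two cases.

- If $\Omega_n<0$, the truncated criterion equals $\tilde V$ on $[g_n/2,3g_n]$. By lemma 1 it is smaller at $3g_n$ than anywhere in $[g_n/2,2g_n]$. So the truncated rule violates (2).
- If $\Omega_n>0$, the two criteria have the same minimizers. So theorem 2(i) refutes (4) for the truncated rule as well.

## 5 Conclusions

Under B1–B3 and with a consistent pilot bandwidth, HF's expansion follows from two laws of large numbers for the pilot estimate and an integration by parts. The same calculation shows why the extra conditions on $m$ and $f$ enter. A local polynomial fit keeps its order of bias at the endpoints, but the integration by parts leaves boundary terms that can exceed every term of (4).

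We do not claim that B2 and B3 are the weakest possible conditions. Kernels that satisfy A1 but not B1 are not covered.

## Appendix: Proof of theorems 1 and 2

Throughout, A1–A3 and B1 hold, and $f$ is Lipschitz on $[0,1]$ and zero outside. A dot denotes $h\,\partial/\partial h$, or $g\,\partial/\partial g$ for the pilot. Statements about derivatives of Lipschitz functions hold almost everywhere. Nonrandom $O$ and $o$ terms are uniform in all variables.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\langle a,b\rangle_n=n^{-1}\sum_ia(x_i)b(x_i)$, with norm $\|\cdot\|_n$. A point $x$ is *interior* if $[x-h,x+h]\subset[0,1]$. All but a fraction $O(h)$ of the design points are interior. On $J_n=[h_n/2,2h_n]$ we have $(nh)^{-1}\asymp h^{2r}$. Also $(ng_n)^{-1}\asymp g_n^{2s}$ and $h_n=o(g_n)$.

### The weights and the MASE

The empirical distribution function of the design is within $1/(2n)$ of $F$. Let $\chi$ have bounded variation and support in $[-1,1]$, and let $\rho$ be Lipschitz. Integration by parts (Koksma's inequality) gives
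$$\frac1{nh}\sum_j\chi(u_j)\rho(x_j)=\int\chi(u)(\rho f)(x+hu)\,du+O\Big(\frac1{nh}\Big).\tag{5}$$
We call the left side a *window sum*. In the interior the integral equals $(\rho f)(x)\int\chi+O(h)$.

If $\chi$ is Lipschitz, taking the dot of the sum or of the integral replaces $\chi$ by $D\chi=-(u\chi)'$. Note that $\int D\chi=0$.

If moreover $\chi'$ has bounded variation, the second dot of the integral is bounded, and is $O(h)$ in the interior. To see this, put $\Phi(y)=\int_x^y\rho f$. The first dot equals $-\int h^{-1}\Phi(x+hu)\,d(D\chi)(u)$. The dot of its integrand is $u(\rho f)(x+hu)-h^{-1}\Phi(x+hu)$, which has both properties.

At least half of each window lies in $[0,1]$, so $N^{-1}$ is bounded by (5). From (1),
$$\dot w_j=(nh)^{-1}\mathbf e_1^\top N^{-1}\{D(zK)-\dot NN^{-1}zK\}(u_j).\tag{6}$$
Thus $w_j$ and $\dot w_j$ are $O(1/(nh))$ and vanish for $|u_j|>1$. In the interior $\dot N=o(1)$, and
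$$nhf(x)w_j=K_*(u_j)+o(1),\qquad nhf(x)\dot w_j=DK_*(u_j)+o(1).\tag{7}$$

**Lemma 1.** *Uniformly on $H_n$, $V$ and $B$ are asymptotically equal to the two terms of $M_A$, and likewise for the pilot. On $J_n$, $\dot M=G+O(h_n^{4r})$, where $G$ is Lipschitz and $\dot G=\ddot M_A+o(h_n^{2r})$.*

*Proof.* The mean squared error at $x$ is
$$\frac{\sigma^2}{nh}\,\mathbf e_1^\top N^{-1}N_2N^{-1}\mathbf e_1+h^{2r}(\mathbf e_1^\top N^{-1}q)^2 .$$
Here $N_2$ is the window sum with $\chi=zz^\top K^2$ and $\rho=1$. The vector $q$ is the window sum with $\chi=u^rzK$ and with $\rho(y)$ the Taylor remainder of $m$ at $x$, after degree $r-1$, divided by $(y-x)^r$. This $\rho$ is Lipschitz uniformly in $x$.

Replace all window sums by their integrals. The coefficients of $\sigma^2/(nh)$ and $h^{2r}$, and their dots, change by $O(1/(nh))$. The new coefficients and their first two dots are bounded. In the interior the coefficients equal $R(K_*)/f(x)$ and $\kappa^2m^{(r)}(x)^2$ up to $O(h)$, and their first two dots are $O(h)$. Average over the design, and let $G$ be the dot of the resulting function. The pilot is treated in the same way. ◇

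### The pilot estimate

**Lemma 2.** *Let the vector $\mathbf b(t)$ and the matrix $\mathbf A(t)$ be nonrandom and Lipschitz on an interval of length at least 1. Suppose that the diagonal entries of $\mathbf A$ are $O(1/n)$ and that, in Euclidean norms,*
$$\int(|\mathbf b|^2+|\mathbf b'|^2+|\mathbf A|^2+|\mathbf A'|^2)\,dt\to0.$$
*Then $\sup_t|\mathbf b^\top\epsilon+\epsilon^\top\mathbf A\epsilon-\sigma^2\operatorname{tr}\mathbf A|=o_p(1)$.*

*Proof.* Given $\eta>0$, split the diagonal variables $\epsilon_j^2-\sigma^2$ by truncation into a bounded centred part and a part with absolute mean at most $\eta$. The latter contributes at most $C\eta$ to the expected supremum. What remains, $X(t)$, satisfies $EX^2\le C_\eta(|\mathbf b|^2+|\mathbf A|^2)$, and similarly for $X'$. Now use $\sup X^2\le\int(2X^2+X'^2)$. ◇

**Lemma 3.** *Uniformly on $H_n$, $\tilde R=\Omega_n+M_A^L\{1+o_p(1)\}$, where $\Omega_n=n^{-1}\sum\epsilon_i^2-\hat\sigma^2$. Hence every minimizer of $\tilde R$ satisfies (2).*

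*Proof.* Let $\mathbf P=(\ell_j(x_i))$ and let $\beta$ be the vector of pilot biases. Put $\mathbf b=2n^{-1}(\mathbf P-\mathbf I)^\top\beta$ and $\mathbf A=n^{-1}(\mathbf P^\top\mathbf P-\mathbf P-\mathbf P^\top)$. Then
$$\tilde R-\Omega_n-M^L=\mathbf b^\top\epsilon+\epsilon^\top\mathbf A\epsilon-\sigma^2\operatorname{tr}\mathbf A+2(\hat\sigma^2-\sigma^2)n^{-1}\operatorname{tr}\mathbf P.$$
The last term is $o_p(1/(ng))$ uniformly.

The entries of $\mathbf P$ and $\dot{\mathbf P}$ are $O(1/(ng))$ and lie in a band of width $O(ng)$. Those of $\beta$ and $\dot\beta$ are $O(g^s)$ by Taylor's formula. So $\mathbf b$ and $\dot{\mathbf b}$ have squared norm $O(g^{2s}/n)$, while $\mathbf A$ and $\dot{\mathbf A}$ have entries and squared norm $O(n^{-2}g^{-1})$.

Divide $\mathbf b$ and $\mathbf A$ by $M_A^L$. Its dot is $O(M_A^L)$, and its square is at least a constant times $\max\{g^{2s}/(ng),(ng)^{-2}\}$. All four squared norms become $O(g)$, and the diagonal becomes $O(1/n)$. With $t=\log g$ we have $\int g\,dt\le h_+\to0$, so lemmas 1 and 2 finish the proof. ◇

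From now on assume (2), and put $\hat d=\hat m_{\hat g}-m$.

**Lemma 4.**

*(a) For $k\le r+1$, $\sup_xE\,d^{(k)}(x)^2=O(g_n^{2(s-k)})$. For $k\le r$, with probability tending to one, $|\hat d^{(k)}-d^{(k)}|\le\Xi_k$ on $[0,1]$, where $\sup_xE\,\Xi_k(x)^2=o(g_n^{2(s-k)})$.*

*(b) For bounded measurable $\psi$, $\int\psi\hat d=\lambda g_n^s\int\psi m^{(s)}+o_p(g_n^s)$, and $\int\psi\hat d^{(k)}=o_p(g_n^{s-k})$ for $1\le k\le r$.*

*(c) $\|d^{(r)}\|_n^2=\sigma^2R(L_*^{(r)})\,n^{-1}g_n^{-(2r+1)}+o_p(b_n)$.*

*Proof.* Let $g\in[g_n/2,2g_n]$, $u_j=(x_j-x)/g$ and $d_g=\hat m_g-m$. The operator $g\,\partial/\partial x$ turns $\chi(u_j)$ into $-\chi'(u_j)$. Hence $g^k\ell_j^{(k)}$ for $k\le r+1$, and $g^k\dot\ell_j^{(k)}$ for $k\le r$, are $O(1/(ng))$ and vanish for $|u_j|>1$. In the interior, the scaled derivatives of orders $1,\dots,r$ of the pilot's matrix $N$ tend to zero by (5). Therefore
$$ngf(x)\,g^k\ell_j^{(k)}(x)=(-1)^kL_*^{(k)}(u_j)+o(1),\qquad k\le r.\tag{8}$$
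Let $\pi_x$ be the Taylor polynomial of $m$ at $x$ of degree $s-1\ge r+1$. Since the pilot reproduces polynomials of this degree,
$$d_g^{(k)}(x)=\sum_j\ell_j^{(k)}(x)\{m(x_j)-\pi_x(x_j)+\epsilon_j\}.\tag{9}$$

(a) By (9), $d_g^{(k)}(x)$ has mean $O(g^{s-k})$ and variance $O(n^{-1}g^{-2k-1})=O(g^{2(s-k)})$. The same holds for its dot if $k\le r$. Choose $\eta_n\to0$ with $P\{|\log(\hat g/g_n)|\le\eta_n\}\to1$, and take
$$\Xi_k(x)=\int_{|\log(g/g_n)|\le\eta_n}|\dot d_g^{(k)}(x)|\,\frac{dg}g .$$

(b) By (a) we may replace $\hat d$ by $d$. In the interior, (5), (8) and (9) give
$$E\,d^{(k)}(x)=g_n^{s-k}\{m^{(s)}(x)\mu_{s-k}(L_*)/(s-k)!+o(1)\},$$
and $\mu_{s-k}(L_*)=0$ for $1\le k\le r$. The variance of $\int\psi d^{(k)}$ is $\sigma^2\sum_j(\int\psi\ell_j^{(k)})^2=O(n^{-1}g_n^{-2k})=o(g_n^{2(s-k)})$.

(c) The proof of (b) shows $\|E\,d^{(r)}\|_n^2=o(b_n)$. Write $ng_n^{2r+1}\|d^{(r)}-E\,d^{(r)}\|_n^2=\epsilon^\top\mathbf A\epsilon$. The entries of $\mathbf A$ are $O(1/n)$ and lie in a band of width $O(ng_n)$, so $|\mathbf A|^2=O(g_n)$. By (5) and (8), $\operatorname{tr}\mathbf A\to R(L_*^{(r)})$. Apply lemma 2 with this constant matrix. ◇

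### The derivative of the criterion

Let $\tau(t,u)=|t-u|^{r-1}/(r-1)!$ for $u$ between $0$ and $t$, and $\tau(t,u)=0$ otherwise. Define the Peano kernels and their operators by
$$k_0(x,u)=\sum_jw_j\tau(u_j,u),\quad k_1(x,u)=\sum_j\dot w_j\tau(u_j,u),\quad T_\nu a(x)=\int k_\nu(x,u)a(x+hu)\,du.$$
The $w_j$ reproduce polynomials of degree less than $r$, and the $\dot w_j$ annihilate them. As $r$ is even, Taylor's formula gives, for $\psi\in C^r[0,1]$,
$$\sum_jw_j\psi(x_j)-\psi(x)=h^rT_0\psi^{(r)}(x),\qquad\sum_j\dot w_j\psi(x_j)=h^rT_1\psi^{(r)}(x).$$

The kernels are bounded and vanish unless $|u|\le1$ and $x+hu\in[0,1]$. Each point lies in $O(nh)$ of the windows centred at design points, so the Cauchy–Schwarz inequality gives $\|T_\nu a\|_n\le C\|a\|$. In the interior, (7) gives $\int k_0\,du\to\kappa$ and $\int k_1\,du\to r\kappa$.

Put $Q(a,b)=\langle T_0a,T_1b\rangle_n+\langle T_1a,T_0b\rangle_n$. Then $\dot B=h^{2r}Q(m^{(r)},m^{(r)})$, and likewise for $\hat B$. Since $\dot V=O(1/(nh))$, uniformly on $J_n$,
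$$\Delta(h):=h^{-2r}\,h\frac{\partial}{\partial h}(\hat M-M)=2Q(m^{(r)},\hat d^{(r)})+Q(\hat d^{(r)},\hat d^{(r)})+O_p(n^{-1/2}).\tag{10}$$

**Lemma 5.** *Let $n^{-1/2}\le\delta_n\to0$. Suppose that $\Delta(h)=\xi_n+o_p(\delta_n)$ uniformly on $J_n$, where $\xi_n=O_p(\delta_n)$ does not depend on $h$. Then $(\hat h-h_0)/h_0=-\xi_n/c_2+o_p(\delta_n)$.*

*Proof.* Uniformly on $H_n$ we have $|\hat B^{1/2}-B^{1/2}|\le Ch^r\|\hat d^{(r)}\|=o_p(h^r)$. By lemma 1, both $M/M_A$ and $\hat M/M_A$ tend to 1 uniformly, the latter in probability. Hence $h_0/h_n\to1$, and $\hat h/h_n\to1$ in probability.

Every neighbourhood of an interior minimizer of a Lipschitz function contains sets of positive measure on which the derivative is $\ge0$ and $\le0$, respectively. Since $G$ is continuous,
$$G(h_0)=O(h_n^{4r}),\qquad G(\hat h)=-\hat h^{2r}\{\xi_n+o_p(\delta_n)\}+O(h_n^{4r}).$$
By lemma 1, $G(\hat h)-G(h_0)=\{c_2+o_p(1)\}h_n^{2r}\log(\hat h/h_0)$. The claim follows because $h_n^{2r}=o(n^{-1/2})$. ◇

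**The quadratic term of (10).** Since $Q$ is bounded, lemma 4(a) lets us replace $\hat d$ by $d$ at a cost $o_p(b_n)$. For $h\in J_n$,
$$|T_0d^{(r)}(x)-\kappa d^{(r)}(x)|\le o(1)\,|d^{(r)}(x)|+C\int_{[0,1]\cap[x-2h_n,\,x+2h_n]}|d^{(r+1)}|,$$
where $o(1)$ becomes $O(1)$ within $2h_n$ of an endpoint. The same bound holds for $T_1$, with $r\kappa$ in place of $\kappa$. The right side is free of $h$. By lemma 4(a) and $h_n=o(g_n)$, its norm $\|\cdot\|_n$ is $o_p(g_n^{s-r})$. Lemma 4(c) now gives, uniformly on $J_n$,
$$Q(\hat d^{(r)},\hat d^{(r)})=2r\kappa^2\|d^{(r)}\|_n^2+o_p(b_n)=-c_2\gamma_5b_n+o_p(b_n).\tag{11}$$

**The linear term of (10).** Put $\Gamma(x,v,u)=k_1(x,v)k_0(x,u)+k_0(x,v)k_1(x,u)$. Then $Q(m^{(r)},b)=\int_0^1Ub$, where
$$U(y)=\frac1{nh}\sum_i\int\Gamma\Big(x_i,\frac{y-x_i}h,u\Big)m^{(r)}(x_i+hu)\,du.$$
In particular, $|U(y)|$ is at most a constant times the maximum of $|m^{(r)}|$ within $2h$ of $y$.

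By (1) and (6), $\Gamma$ is a rational function of window sums with $\rho=1$, whose functions $\chi$ have uniformly bounded variation. Replacing these sums by the integrals $\int\chi(t)f(x+ht)\,dt$ gives a function $\Gamma^\circ=\Gamma+O(1/(nh))$. For interior $x$, it is uniformly Lipschitz in $x$, and in $v$ on either side of $0$. So (5) applies once more, now to the sum over $i$. For $h\in J_n$ and $2h\le y\le1-2h$ it yields $U(y)=W(y)+O(h^{2r})$, where
$$W(y)=\iint f(y-hv)\,\Gamma^\circ(y-hv,v,u)\,m^{(r)}(y-hv+hu)\,du\,dv.\tag{12}$$

Each integral $\int\chi(t)f(x+ht)\,dt$ equals $f(x)\int\chi+O(h)$. Under B2 it also converges to $f\int\chi$ together with its first $r$ derivatives in $x$. When these limits are inserted, $f(x)$ cancels, and $\Gamma^\circ$ becomes a function of $(v,u)$ alone with integral $2r\kappa^2$. Hence, uniformly on $[2h,1-2h]$,
$$W=2r\kappa^2\varphi+O(h),\qquad\text{and under B2}\qquad W^{(r)}=2r\kappa^2\varphi^{(r)}+o(1).\tag{13}$$

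### Proof of theorem 1

By B3, $m^{(r+j)}=O(h^{r-j})$ for $j\le r$ within $5h$ of the endpoints. Thus $U=O(h^r)$ within $3h$ of the endpoints. By (12), $W^{(j)}=O(h^{r-j})$ at distances between $2h$ and $3h$ from them.

Multiply $W$ by a smooth cutoff that vanishes outside $[2h,1-2h]$, equals 1 on $[3h,1-3h]$, and has $j$th derivative $O(h^{-j})$. The product $\tilde W$ has bounded $r$th derivative by Leibniz's rule. With (13), this gives
$$\|U-\tilde W\|=O(h^r),\qquad\|\tilde W^{(r)}-2r\kappa^2\varphi^{(r)}\|\to0.$$
Integrate by parts $r$ times. There are no boundary terms, so by lemma 4, uniformly on $J_n$,
$$\begin{aligned}Q(m^{(r)},\hat d^{(r)})&=2r\kappa^2\int\varphi^{(r)}\hat d+o(\|\hat d\|)+O(h_n^r\|\hat d^{(r)}\|)\\&=2r\kappa^2\lambda g_n^s\int\varphi^{(r)}m^{(s)}+o_p(a_n).\end{aligned}$$
By B3, $\int\varphi^{(r)}m^{(s)}=\int\varphi\,m^{(r+s)}=\theta_{r,r+s}$. Together with (10) and (11), this gives
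$$\Delta(h)=-c_2(\gamma_4a_n+\gamma_5b_n)+o_p(a_n+b_n).$$
Lemma 5 yields (3), and its equivalence with (4) was shown in section 3. ◇

### Proof of theorem 2

The function $U$ is bounded, and by (13) it equals $2r\kappa^2\varphi+O(h_n)$ outside two end intervals of length $4h_n$. Lemma 4(a), (10) and (11) therefore give, uniformly on $J_n$,
$$\Delta(h)=4r\kappa^2\int\varphi\,\hat d^{(r)}+O_p(h_ng_n^{s-r}+b_n+n^{-1/2}).\tag{14}$$

We also need that $d^{(k)}(x)$ is nondegenerate for fixed $x$ and $k\le r$. The identity $\sum_j\ell_j^{(k)}(x)(x_j-x)^k=k!$ has $O(ng_n)$ nonzero terms, all with $|x_j-x|\le g_n$. By the Cauchy–Schwarz inequality,
$$\sum_j\ell_j^{(k)}(x)^2\ge c\,n^{-1}g_n^{-2k-1}\asymp g_n^{2(s-k)}.$$
Each term is a fraction $O(1/(ng_n))$ of this sum. By Lindeberg's theorem and lemma 4(a), $d^{(k)}(x)/g_n^{s-k}$ is asymptotically normal, with bounded mean and with variance bounded away from $0$ and $\infty$.

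(i) Since $r\ge2$ and $s-r\ge2$, both $a_n+b_n$ and the remainder in (14) are of smaller order than $g_n^{s-r+1}$. One integration by parts and lemma 4(a), (b) give
$$\int\varphi\,\hat d^{(r)}=\big[\varphi\,d^{(r-1)}\big]_0^1+o_p(g_n^{s-r+1}).$$
Lemma 5 gives the stated expansion. The variables $d^{(r-1)}(0)$ and $d^{(r-1)}(1)$ are independent for large $n$ and nondegenerate in the above sense. This proves the second assertion.

(ii) Here $h_n\asymp n^{-1/5}$ and $g_n^2\asymp n^{-2/13}$, so the remainder in (14) is $o_p(g_n^6)=o_p(a_n)$. The functions $\varphi$ and $\varphi'$ vanish at the endpoints, and $\varphi'$ jumps by $1/32$ at $1/2$. Two integrations by parts and lemma 4 give
$$\int\varphi\,\hat d''=\tfrac1{32}\,d(\tfrac12)+\lambda g_n^6\int\varphi''m^{(6)}+o_p(g_n^6),$$
where $\varphi''$ is the pointwise derivative. By lemma 5 and the nondegeneracy of $d(1/2)$, the ratio $(\hat h-h_0)/(h_0a_n)$ has no constant limit in probability. Since $b_n=o(a_n)$, (4) would make it converge to $\gamma_4$. ◇

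## References

[1] J. Beran, Y. Feng, and S. Heiler (2009), Modifying the double smoothing bandwidth selector in nonparametric regression, *Statist. Methodol.* **6**, 447–465.

[2] M.-Y. Cheng (1997), Boundary aware estimators of integrated density derivative products, *J. Roy. Statist. Soc. Ser. B* **59**, 191–203.

[3] J. Fan and I. Gijbels (1996), *Local Polynomial Modelling and its Applications*, Chapman & Hall, London.

[4] Y. Feng and S. Heiler (2009), A simple bootstrap bandwidth selector for local polynomial fitting, *J. Statist. Comput. Simul.* **79**, 1425–1439.

[5] T. Gasser, L. Sroka, and C. Jennen-Steinmetz (1986), Residual variance and residual pattern in nonlinear regression, *Biometrika* **73**, 625–633.

[6] W. Härdle, P. Hall, and J.S. Marron (1988), How far are automatically chosen regression smoothing parameters from their optimum?, *J. Amer. Statist. Assoc.* **83**, 86–99.

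[7] W. Härdle, P. Hall, and J.S. Marron (1992), Regression smoothing parameters that are not far from their optimum, *J. Amer. Statist. Assoc.* **87**, 227–233.

[8] S. Heiler and Y. Feng (1997), A bootstrap bandwidth selector for local polynomial fitting, Diskussionsbeiträge Serie II, No. 344, SFB 178, Universität Konstanz.

[9] S. Heiler and Y. Feng (1998), A simple root n bandwidth selector for nonparametric regression, *J. Nonparametr. Statist.* **9**, 1–21.

[10] L.-S. Huang and J. Fan (1999), Nonparametric estimation of quadratic regression functionals, *Bernoulli* **5**, 927–949.

[11] M.C. Jones, J.S. Marron, and B.U. Park (1991), A simple root n bandwidth selector, *Ann. Statist.* **19**, 1919–1932.

[12] H.-G. Müller (1985), Empirical bandwidth choice for nonparametric kernel regression by means of pilot estimators, *Statist. Decisions*, Supp. Issue **2**, 193–206.

[13] M.H. Neumann (1995), Automatic bandwidth choice and confidence intervals in nonparametric regression, *Ann. Statist.* **23**, 1937–1959.

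[14] J. Rice (1984), Bandwidth choice for nonparametric regression, *Ann. Statist.* **12**, 1215–1230.

[15] D. Ruppert and M.P. Wand (1994), Multivariate locally weighted least squares regression, *Ann. Statist.* **22**, 1346–1370.
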